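# Query-Optimal Dequantization of Diagonally Weighted Matrix Functions: Application to Regularized Inverses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isogai, Murao, and Yamasaki showed that $f(\gamma I+DAD)$ can be approximated classically in operator norm, given sampling access to the diagonal matrix $D$ and entry queries to the Hermitian matrix $A$. In terms of a normalized inverse error $r$, their algorithm uses order $r^4$ entry queries and order $r^6$ time in the worst case. We obtain the same error bound, up to a constant, with fewer than $r^2$ entry queries and an explicit output with $\widetilde O(r^2)$ entries. For every Lipschitz $f$, the runtime is essentially that of one $r\times r$ matrix product. For every fixed $f$ that is smooth at the single point $\gamma$, it is $\widetilde O(r^2)$. We also prove that $\Omega(r^2)$ entry queries are necessary, even for quantum algorithms. For regularized inverses, these bounds determine the query complexity up to a constant factor.

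---

*Introduction.*—Many proposals for quantum machine learning rest on quantum singular value transformation, which applies a function to the spectrum of a large matrix [1]. To assess such a proposal, one needs to know the cost of the same transformation on a classical computer with comparable access to the data.

Quantum-inspired algorithms provide this comparison. Tang's recommendation algorithm [2] led to a general framework based on sampling-and-query access [3]. Bakshi and Tang obtained an inverse-square dependence on the error for applying a bounded polynomial of a matrix to one vector [4]. Nearly tight lower bounds are now known for sampling from such a vector at constant accuracy [5]. The algorithms in this line of work describe their outputs implicitly, through rows and columns of the input.

Motivated by learning with optimized random features [6], Isogai, Murao, and Yamasaki [7] studied matrix functions

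$$
f(M),\qquad M=\gamma I+DAD, \tag{1}
$$

where only the diagonal factor $D$ can be sampled. Their main theorem gives an explicit sparse approximation of the whole matrix $f(M)$ for any Lipschitz $f$. Their algorithm finds the large entries of $D$, reads the corresponding principal block of $A$, and diagonalizes the weighted block. We know of no later improvement for this task, and Ref. [7] gives no lower bound.

Here we determine the query complexity of the task up to logarithmic factors, and also its time complexity for smooth $f$. Let $r$ be the normalized inverse error defined in Eq. (2), and let $\omega\le3$ be any constant larger than the exponent of matrix multiplication. The worst-case costs over $D$ are as follows.

| | Queries to $A$ | Stored entries | Time |
|---|---|---|---|
| Ref. [7] | $O(r^4)$ | $O(r^4)$ | $\widetilde O(r^6)$ |
| This work, any Lipschitz $f$ | $<r^2$ | $\widetilde O(r^2)$ | $\widetilde O(r^\omega)$ |
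| This work, fixed $f$ smooth at $\gamma$ | $<r^2$ | $\widetilde O(r^2)$ | $\widetilde O(r^2)$ |

One may take $\omega=2.372$ [8], or any $\omega>9/4$ by the recent preprint [9]. The improvement does not depend on fast multiplication: with $\omega=3$, our two runtimes are $\widetilde O(r^3)$ and $\widetilde O(r^2)$.

We read an entry $A(i,j)$ only when the product $d_id_j$ is large. Such index sets are called hyperbolic crosses, and they are a classical tool for discretizing integral equations with known smoothness weights [10,11]. We also use a known Schur multiplier [12] and randomized subspace iteration [13]. Our sparsification step is a block variant of entrywise sampling [14,15]. Our contributions are the sharp query bounds for arbitrary weights and an algorithm that evaluates a Lipschitz function of the resulting matrix while keeping it sparse.

*Problem setting.*—We use the access model of Ref. [7]. The matrix $D=\operatorname{diag}(d_1,\dots,d_n)$ is nonnegative, $A\in\mathbb C^{n\times n}$ is Hermitian, and $\gamma$ is real. The oracle $\mathrm{SQ}(D)$ supplies entries of $D$, the Frobenius norm $\|D\|_{\rm F}$, and random indices distributed as $d_i^2/\|D\|_{\rm F}^2$. Each call to $\mathrm Q_{\epsilon_A,\delta_A}(A)$ returns one entry of $A$ to within $\epsilon_A$, except with probability $\delta_A$. Exact queries are allowed as a special case. We write $\|\cdot\|$ for the operator norm.

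Given a bound $\alpha\ge\|A\|$ and an accuracy $\nu>0$, define

$$
\beta=\alpha\|D\|_{\rm F}^2,\qquad r=\beta/\nu . \tag{2}
$$

We assume $\epsilon_A\|D\|_{\rm F}^2\le\nu\le\beta/2$. The real function $f$ is $L$-Lipschitz on a closed interval $\mathfrak F$ containing $\gamma$ and the spectrum of $M$. Unlike Ref. [7], we take the endpoints of $\mathfrak F$ as input, and we need no margin around the spectrum. The case $\nu>\beta/2$ is trivial, since $f(\gamma)I$ then has error at most $2L\nu$.

The runtime depends on the behavior of $f$ near $\gamma$. Let $c\in[-L,L]$ and $\kappa\in[1,r]$ be given numbers such that

$$
|f'(\gamma+x)-c|\le 2L\sqrt{\kappa|x|/\beta} \tag{3}
$$

for almost every $x$ with $|x|\ge\nu$ and $\gamma+x\in\mathfrak F$. This does not restrict $f$, because $c=0$ and $\kappa=r$ always satisfy Eq. (3). If $f'(\gamma+x)=f'(\gamma)+O(|x|^{1/2})$, we call $f$ smooth at $\gamma$. In that case $\kappa$ can be bounded independently of $\nu$.

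We extend $f$ continuously outside $\mathfrak F$ with slope $c$. This preserves $f(M)$, the Lipschitz constant, and Eq. (3).

*Cross-truncation method.*—Put $\theta=\nu/\alpha$ and define the filter

$$
\phi_\theta(t)=\begin{cases}t-\theta^2/t,&t>\theta,\\ 0,&0\le t\le\theta.\end{cases} \tag{4}
$$

Replacing each weight $d_id_j$ in $DAD$ by $\phi_\theta(d_id_j)$ changes the matrix by at most $\nu$ in operator norm. Fewer than $r^2$ weights survive, since $\sum_{i,j}d_i^2d_j^2=\|D\|_{\rm F}^4$. In contrast, the smallest principal block containing them can have order $r^4$ entries. This happens when one index carries half of $\|D\|_{\rm F}^2$ and about $r^2/8$ indices share the rest equally.

The algorithm draws $O(r^2\log(2/\delta))$ indices, where $\delta$ is the allowed failure probability, and calls the set of drawn indices $S$. It then forms

$$
X(i,j)=\phi_\theta(d_id_j)\,\widetilde A(i,j)\quad(i,j\in S),\qquad \widetilde M=\gamma I+X. \tag{5}
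$$

Here $\widetilde A$ holds the queried entries, and $X$ vanishes outside $S\times S$.

It remains to evaluate $f(\widetilde M)$, which can have order $r^4$ nonzero off-diagonal entries. We subtract the linear part of $f$ and split the remainder into dyadic scales of distance from $\gamma$. At distance $\beta/k$, only $O(k)$ eigenvalues matter. When $k>\kappa$, Eq. (3) also allows a smaller cross to be used at that scale. We find the relevant eigenvectors in compressed coordinates. We then compute only a random selection of small blocks of the answer, which suffices for an operator-norm approximation.

*Main result.*—The following theorem gives the error, output size, and cost of this construction. Its proof is in Appendices B–D. The notation $\widetilde O$ hides factors polylogarithmic in $r/\delta$, and $C$ denotes numerical constants.

**Theorem 1 (Cross-truncation approximation).** *In the setting above, let $\delta\in(0,1)$ and $s_0=|\{i:d_i^2>\theta\}|$, so that $s_0<r$. There is a randomized classical algorithm that outputs a Hermitian matrix $N$ as a list of the $\widetilde O(r^2)$ nonzero entries of $N-f(\gamma)I$. With probability at least $1-\delta-r^2\delta_A$,*

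$$
\|M-\widetilde M\|\le4\nu,\qquad \|f(\widetilde M)-N\|\le CL\nu, \tag{6}
$$

$$
\|f(M)-N\|\le C[1+\log(1+s_0)]L\nu . \tag{7}
$$

*The algorithm makes fewer than $r^2$ queries to $A$ and $O(r^2\log(2/\delta))$ calls to $\mathrm{SQ}(D)$. The rest of its runtime is*

$$
\widetilde O\!\left(r^2\kappa^{\omega-2}\right)\le\widetilde O(r^\omega). \tag{8}
$$

Sorting the list gives sparse query access to $N$ in time $O(\log r)$, which is the type of access provided in Ref. [7].

To compare parameters, let $\epsilon_D\le\|D\|$ be the truncation threshold of Ref. [7], and let $s\le\bar s=\|D\|_{\rm F}^2/\epsilon_D^2$ be its block size. Its error is $C[1+\log(1+s)]L\nu$ with $\nu=2\|A\|\|D\|\epsilon_D+\epsilon_A\|D\|_{\rm F}^2$, and its runtime bound is $\widetilde O(\bar s^3)$. With this $\nu$ and $\alpha=\|A\|$, we have $\theta\ge2\|D\|\epsilon_D$. Hence

$$
s_0\le s,\qquad r\le\frac{\|D\|_{\rm F}}{2\|D\|}\sqrt{\bar s}\le\bar s .
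$$

Theorem 1 therefore retains the error bound of Ref. [7] and never has a larger runtime bound, up to logarithms. When $\|D\|$ is comparable to $\|D\|_{\rm F}$, we have $r=O(\sqrt{\bar s})$.

The query count cannot be substantially reduced, as we prove in Appendix E.

**Theorem 2 (Optimality).** *Suppose that $D$ is known and queries to $A$ are exact.*

*(a) Fix any $D$ and $\theta>0$, and let $P_\theta$ be the number of pairs $i\le j$ with $d_id_j>\theta$. To approximate $M$ within $\alpha\theta$ for every Hermitian $A$ with $\|A\|\le\alpha$, exactly $P_\theta$ deterministic queries are necessary and sufficient. A randomized algorithm with success probability $2/3$ needs at least $P_\theta/3$ queries.*

*(b) Let $m$ be sufficiently large and $D=I_{2m}/\sqrt{2m}$. Suppose that $|f(x)-f(y)|\ge\ell|x-y|$ on $[\gamma,\gamma+\alpha/(2m)]$ for some $\ell>0$. Consider a classical or quantum algorithm that, for every $0\preceq A\preceq\alpha I$, outputs with probability at least $2/3$ a classical description of a matrix within $\ell\alpha/(65m)$ of $f(M)$. It must make $\Omega(m^2)$ entry queries.*

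When $\ell$ is comparable to $L$, part (b) shows that error $L\nu$ requires $\Omega(r^2)$ queries. Theorem 1 attains this error with $O(r^2\log^2r)$ queries after rescaling $\nu$. For a fixed $f$ that is smooth at $\gamma$ with $f'(\gamma)\ne0$, both the query and time complexities are thus $\widetilde\Theta(r^2)$. The quantum lower bound concerns a description of the whole matrix, so it is compatible with the quantum speedups for sampling in Ref. [5].

*Regularized inverses.*—For $f(x)=1/x$, the logarithm in Eq. (7) is unnecessary. We obtain the following result, proved in Appendix F.

**Corollary 3 (Regularized inverse).** *Let $A\succeq0$, $0<\gamma\le\beta$, and $\kappa=\beta/\gamma$. Let $\xi>0$ be below a numerical constant. Suppose that $\epsilon_A\|D\|_{\rm F}^2\le c_0\xi\gamma$ and $\delta_A\le c_0\xi^2/\kappa^2$ for a small numerical constant $c_0$. With probability at least $2/3$, one can compute $N$ in the sparse form of Theorem 1 with*

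$$
\|M^{-1}-N\|\le\xi/\gamma,
$$

*using $O(\kappa^2/\xi^2)$ oracle calls and $\widetilde O(\kappa^\omega/\xi^2)$ further time. Every classical or quantum algorithm for this task needs $\Omega(\kappa^2/\xi^2)$ entry queries in the worst case.*

The corresponding worst-case bounds from Ref. [7] are $O(\kappa^4/\xi^4)$ queries and $\widetilde O(\kappa^6/\xi^6)$ time. The corollary covers the inverse that defines optimized random features [6]. There $D^2$ is the empirical distribution, $A$ is the kernel matrix, and $\kappa=Q^{(\tau)}_{\max}/\epsilon$ in the notation of Ref. [7]. We do not revisit the subsequent sampling step.

*Conclusion.*—We have shown that diagonally weighted matrix functions can be approximated with quadratically many queries in the inverse error, and that quantum entry queries cannot improve this exponent. For functions smooth at $\gamma$, the runtime is also nearly quadratic. For arbitrary Lipschitz functions, a gap between $r^2$ and $r^\omega$ remains in the runtime. Any smaller exponent would carry over to approximate matrix multiplication in operator norm (Remark 13).

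## Appendix A: Preliminaries

### 1. Notation and cost model

As in Ref. [7], arithmetic is exact, and arithmetic operations and evaluations of $f$ have unit cost. We also assign unit cost to comparisons, square roots, and uniform or Gaussian random draws. A contraction is a matrix of operator norm at most one.

Within a lemma, $\widetilde O$ hides factors polylogarithmic in its size parameters, inverse accuracy, and inverse failure probability. "With high probability" means that the failure probability can be prescribed at this cost. A subroutine that exceeds its stated time or output bound is stopped and counted as a failure.

### 2. Perturbation and concentration bounds

**Lemma 4 ([16]).** *Let $Y,Y'$ be Hermitian, with $Y'$ having at most $m$ distinct eigenvalues. If $u$ is $\ell$-Lipschitz on $\mathbb R$, then*

$$
\|u(Y)-u(Y')\|\le C(1+\log m)\,\ell\,\|Y-Y'\|.
$$

**Lemma 5 (Matrix Bernstein inequality [17]).** *Let $Z_i$ be independent $m_1\times m_2$ matrices with mean zero and $\|Z_i\|\le b$. Suppose that $\sum_i\mathbb EZ_iZ_i^\dagger$ and $\sum_i\mathbb EZ_i^\dagger Z_i$ have norm at most $v$. Then*

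$$
\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le(m_1+m_2)\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).
$$

### 3. Dense linear algebra

A matrix product whose three dimensions are $p_1$, $p_2$, and $O(p)$, in any order, costs

$$
O\big(\lceil p_1/p\rceil\lceil p_2/p\rceil\,p^\omega\big) \tag{9}
$$

by cutting the factors into square blocks.

An orthonormal basis for the column space of a $p_1\times O(p)$ matrix costs $O(\lceil p_1/p\rceil p^\omega)$. To obtain it, form the Gram matrix, use it to select a maximal independent set of columns, and multiply these columns by the inverse of their Cholesky factor [18]. For an invertible matrix, this procedure gives a QR factorization.

**Lemma 6.** *Let $T$ be an $m\times m$ Hermitian matrix with $\|T\|\le6$, and let $h:\mathbb R\to[-1,1]$ be $\ell$-Lipschitz with $\ell\ge1$. For $0<\mu<1$, one can compute with high probability a contraction $H$ with $\|H-h(T)\|\le\mu$ in time $\widetilde O(m^\omega)$. The hidden factor is polylogarithmic in $\ell/\mu$.*

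*Proof.* For a matrix $T$ of bounded norm and $\eta>0$, the algorithm of Ref. [19] returns an invertible $B$ and a diagonal $\Delta$ with $\|T-B\Delta B^{-1}\|\le\eta$. It uses $O(m^\omega\log^2(m/\eta))$ operations and succeeds with probability $1-O(1/m)$. By padding $T$ with zeros, we may assume that this probability is at least $1/2$.

Compute the QR factorization $B=UR$. The Hermitian matrix $U^\dagger TU$ is within $\eta$ of the upper triangular matrix $R\Delta R^{-1}$. Its off-diagonal part therefore has Frobenius norm at most $\sqrt{2m}\,\eta$. We test this inequality and repeat the procedure if it fails.

Let $\Lambda$ be the diagonal part of $U^\dagger TU$, and set $H=Uh(\Lambda)U^\dagger$. Lemma 4 bounds the error by $C(1+\log m)\ell\sqrt{2m}\,\eta$. We choose $\eta$ so that this is at most $\mu$. ∎

## Appendix B: Cross truncation of diagonally weighted matrices

In this appendix, we bound the error of the matrix $X$ in Eq. (5) and describe its block structure.

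**Lemma 7.** *The matrix $X_\theta(i,j)=\phi_\theta(d_id_j)A(i,j)$ satisfies $\|DAD-X_\theta\|\le\theta\|A\|$.*

*Proof.* We may discard the indices with $d_i=0$. For $t>0$, the Fourier transform of the Cauchy distribution gives

$$
t-\phi_\theta(t)=\theta e^{-|\ln(t/\theta)|}=\theta\int_{\mathbb R}(t/\theta)^{\mathrm iy}\,\frac{dy}{\pi(1+y^2)} .
$$

Substituting $t=d_id_j$ yields

$$
DAD-X_\theta=\theta\int_{\mathbb R}\theta^{-\mathrm iy}\,D^{\mathrm iy}AD^{\mathrm iy}\,\frac{dy}{\pi(1+y^2)} .
$$

Each $D^{\mathrm iy}$ is unitary, and the measure has total mass one. ∎

**Definition 8 (Cross matrix).** A Hermitian matrix $X$ is a *cross matrix of order $J$* if its indices are partitioned into levels $S_0,\dots,S_J$ such that its blocks $X_{ab}$ satisfy

$$
|S_a|\le4^{a+1},\qquad \|X_{ab}\|\le3\cdot2^{-a-b},\qquad X_{ab}=0\ \text{ if } a+b>J .
$$

From here through Appendix D, we divide $D$ by $\|D\|_{\rm F}$ and $A$ by $\alpha$. Thus

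$$
\|D\|_{\rm F}=1,\qquad\|A\|\le1,\qquad\theta=1/r,\qquad\epsilon_A\le1/r. \tag{10}
$$

**Lemma 9.** *Let $S$ be the set of indices seen in $\lceil r^2\rceil\lceil\ln(2/\delta)\rceil$ samples from $\mathrm{SQ}(D)$. The matrix $X$ in Eq. (5) can be built with fewer than $r^2$ queries to $A$ and $\widetilde O(r^2)$ operations. It is supported on fewer than $r^2$ indices and has rank at most $2s_0$. With probability at least $1-\delta/2-r^2\delta_A$, it satisfies $\|DAD-X\|\le4/r$ and, apart from zero rows and columns, is a cross matrix of order $J=\lceil\log_2r\rceil$.*

*Proof.* After sorting $S$ by weight, we enumerate the pairs with $d_id_j>1/r$. There are fewer than $r^2$ of them. We query each unordered pair once, take real parts on the diagonal, and impose Hermitian symmetry.

Only indices with $d_i>1/r$ occur in these pairs, and there are fewer than $r^2$ such indices. Every pair contains an index with $d_i^2>1/r$. Thus $s_0$ rows and $s_0$ columns cover all nonzero entries, which proves the rank bound.

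We next bound the effect of the indices that were not sampled. Let $D_S$ agree with $D$ on $S$ and vanish elsewhere. Consider one round of $R=\lceil r^2\rceil$ samples, with missed set $T$. Since $x(1-x)^R\le1/(eR)$ on $[0,1]$,

$$
\mathbb E\|DAD_T\|_{\rm F}^2=\sum_jd_j^2(1-d_j^2)^R\|DAe_j\|^2\le\frac{\|DA\|_{\rm F}^2}{eR}\le\frac1{er^2}.
$$

By Markov's inequality, $\|DAD_T\|_{\rm F}>1/r$ has probability at most $1/e$. This norm can only decrease when $T$ shrinks. After $\lceil\ln(2/\delta)\rceil$ independent rounds, we therefore have $\|DAD_{S^c}\|\le1/r$, except with probability $\delta/2$. The identity

$$
DAD-D_SAD_S=DAD_{S^c}+D_{S^c}AD_S
$$

then gives $\|DAD-D_SAD_S\|\le2/r$.

All queries are accurate except with probability $r^2\delta_A$. On that event, the noise in $X(i,j)$ is at most $\epsilon_Ad_id_j$, so the noise matrix has Frobenius norm at most $1/r$. Lemma 7 applied to $D_S$ gives

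$$
\|D_SAD_S-X\|\le2/r. \tag{11}
$$

Adding the two bounds proves $\|DAD-X\|\le4/r$.

Finally, put $S_a=\{i\in S: d_i>1/r,\ 2^{-a-1}<d_i\le2^{-a}\}$. Then $|S_a|\le4^{a+1}$. If $X_{ab}\ne0$, then $2^{-a-b}>1/r$, so $a+b\le J$. For such a block, Eq. (11) gives $\|X_{ab}\|\le2^{-a-b}+2/r\le3\cdot2^{-a-b}$. ∎

**Lemma 10.** *A cross matrix $X$ of order $J$ has $\|X\|\le6$ and the following properties.*

*(i) For $J'\le J$, deleting the blocks with $a+b>J'$ leaves a cross matrix $X^{(J')}$ of order $J'$, padded with zeros, and $\|X-X^{(J')}\|\le3\cdot2^{-J'}$.*

*(ii) For every integer $k\ge1$, at most $132k$ eigenvalues of $X$ exceed $1/(2k)$ in modulus.*

*Proof.* The blocks with $a+b=t$ occupy disjoint rows and disjoint columns. Any collection of them therefore forms a matrix of norm at most $3\cdot2^{-t}$. Summing over $t$ proves $\|X\|\le6$ and (i).

For (ii), choose an integer $p$ with $3k\le4^p<12k$. The principal submatrix on the levels above $p$ has norm at most

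$$
\sum_{t\ge2p+2}3\cdot2^{-t}=\tfrac32\,4^{-p}\le\frac1{2k}.
$$

The rest of $X$ has rank at most $2\sum_{a\le p}4^{a+1}<11\cdot4^p<132k$. The claim follows from the min-max principle for singular values. ∎

## Appendix C: Sparse evaluation of matrix functions

We first show how to sparsify a matrix product without forming it. We then use this to evaluate a function at one spectral scale.

### 1. Sparsification of a product

**Lemma 11.** *Let $U,V$ be contractions with $p$ columns and at most $m$ rows, and let $0<\xi\le1$. With high probability, one can compute a matrix $Y$ with $\|Y-UV^\dagger\|\le\xi$ and $\widetilde O(mp/\xi^2)$ nonzero entries in time $\widetilde O(mp^{\omega-1}/\xi^2)$.*

*Proof.* If $p\ge m$, the exact product meets both bounds by Eq. (9). Assume $p<m$, and put $q=\lfloor m/p\rfloor$.

We begin with the standard device of splitting heavy rows. Replace row $U_i$ by

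$$
m_i=\max\{1,\lceil m\|U_i\|^2/p\rceil\}
$$

copies of $U_i/\sqrt{m_i}$. The result is $U'=EU$, where $E$ is an isometry with one nonzero entry in each row. Since $\|U\|_{\rm F}^2\le p$, the matrix $U'$ has at most $2m$ rows. Each has squared norm at most $p/m\le1/q$. Define $V'=E'V$ in the same way.

Give every row of $U'$ and $V'$ an independent uniform color in $\mathbb Z_q$. Let $U'_t$ and $V'_t$ keep the rows of color $t$ and vanish on the others. The matrix $U_t'^\dagger U'_t$ is a sum of independent positive semidefinite terms of norm at most $1/q$. Its mean is at most $I/q$, and its variance parameter is at most $1/q^2$. The number of rows of color $t$ has mean at most $2m/q\le4p$.

Apply Lemma 5 to these matrices and to the row counts, and take a union bound over the colors. With high probability, for some $\lambda=\widetilde O(1)$,

$$
\|U'_t\|^2\le\lambda/q,\qquad\|V'_t\|^2\le\lambda/q\qquad(t\in\mathbb Z_q),
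$$

and every color class has at most $\lambda p$ rows. Fix such a coloring.

For a uniform shift $z\in\mathbb Z_q$, define

$$
B_z=q\sum_{t\in\mathbb Z_q}U'_t\,V_{t+z}'^\dagger .
$$

Then $\mathbb EB_z=U'V'^\dagger$. The summands occupy disjoint rows and disjoint columns, so $\|B_z\|\le\lambda$. The matrix $B_z$ has at most $q\lambda^2p^2\le\lambda^2mp$ nonzero entries. By Eq. (9), it costs $O(q\lambda^2p^\omega)=\widetilde O(mp^{\omega-1})$.

By Lemma 5, the average $\bar B$ over $\widetilde O(\xi^{-2})$ independent shifts is within $\xi$ of $U'V'^\dagger$ with high probability. We return $Y=E^\dagger\bar BE'$. This operation maps $U'V'^\dagger$ to $UV^\dagger$ and does not increase the error. It only merges rows and columns, so it does not increase the number of nonzero entries. ∎

### 2. Evaluation at one spectral scale

**Lemma 12.** *Let $X$ be a cross matrix of order $J\ge1$, and put $\rho=2^J$. Let $k$ be an integer with $1\le k\le\rho$, and let $u$ be a real $1$-Lipschitz function that vanishes on $[-1/k,1/k]$. For $0<\zeta\le1$, one can compute with high probability a Hermitian matrix $Y$ with*

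$$
\|Y-u(X)\|\le\zeta/\rho
$$

*and $\widetilde O(\rho^2/\zeta^2)$ nonzero entries in time $\widetilde O(\rho^2k^{\omega-2}/\zeta^2)$.*

*Proof.* Put $h(x)=u(x)/x$ with $h(0)=0$. Then $|h|\le1$, and $h$ vanishes on $[-1/k,1/k]$. The formula $h'=u'/x-u/x^2$ shows that $h$ is $2k$-Lipschitz. We will approximate $h(X)$ in factored form and then sparsify $u(X)=Xh(X)$.

Write $\mathcal T=\rho^2k^{\omega-2}$. By Eq. (9), a product with dimensions $p_1$, $p_2$, and $O(p)$ costs $O(\mathcal T)$ whenever

$$
1\le p\le k,\qquad p_1,p_2=O(\rho^2/p),\qquad p_1p_2=O(\rho^2). \tag{12}
$$

*Step 1: compression.* Put $p_a=4^{J-a}$. The block row $X_{a*}$ has $O(\rho^2/p_a)$ rows and $O(p_a)$ nonzero columns. Call level $a$ *thin* if $p_a<k$. Since $k\le2^J$, a thin level has $a>J/2$. Hence every block between two thin levels vanishes.

For a thin level, let the columns of $G_a$ be an orthonormal basis of the column space of $X_{a*}$. For every other level, let $G_a=I$. The isometry $G=\bigoplus_aG_a$ satisfies $GG^\dagger X=X$. Therefore

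$$
X=G\widehat XG^\dagger,\qquad h(X)=Gh(\widehat X)G^\dagger,\qquad\text{where }\widehat X=G^\dagger XG .
$$

For each thin level, computing $G_a$ and $G_a^\dagger X_{a*}$ costs $O(\mathcal T)$, by Appendix A3 and Eq. (12) with $p=p_a$. These products give all the modified blocks of $\widehat X$.

The thin levels contribute $O(k)$ coordinates to $\widehat X$. The other levels have $4^a\le\rho^2/k$. Thus $\widehat X$ has dimension $m=O(\rho^2/k)$, and each of its nonzero blocks has $O(\rho^2)$ entries. By Eq. (12) with $p=k$, multiplying $\widehat X$ by an $m\times O(k)$ matrix costs $\widetilde O(\mathcal T)$.

*Step 2: subspace iteration.* Put $K=132k$, and let $\Pi$ project onto the eigenvectors of $\widehat X$ whose eigenvalues exceed $1/k$ in modulus. Given $\mu>0$, we construct an isometry $V$ with at most $K$ columns such that $P=VV^\dagger$ satisfies

$$
\|(I-P)\Pi\|\le\mu . \tag{13}
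$$

If $m\le K$, take $V=I$. Otherwise, following Ref. [13], let $V$ be an orthonormal basis for the columns of $\widehat X^t\Omega$. Here $\Omega$ is an $m\times K$ standard complex Gaussian matrix, and $t$ is chosen below.

To verify Eq. (13), let $U_1$ contain the $K$ eigenvectors whose eigenvalues are largest in modulus, and put $\Omega_1=U_1^\dagger\Omega$. By Lemma 10, all remaining eigenvalues have modulus at most $1/(2k)$. For a unit vector $v$ in the range of $\Pi$, choose $y$ in that range with $\widehat X^ty=v$ and $\|y\|\le k^t$. The projection of $w=\Omega\Omega_1^{-1}U_1^\dagger y$ onto the range of $U_1$ is $y$. Hence

$$
\|\widehat X^tw-v\|\le(2k)^{-t}\|w\|\le2^{-t}\|\Omega\|\,\|\Omega_1^{-1}\|,
$$

and $\widehat X^tw$ lies in the range of $P$.

The squared distance from any column of $\Omega_1$ to the span of the others is exponential with mean one. The reciprocals of these squared distances sum to $\|\Omega_1^{-1}\|_{\rm F}^2$. Thus $\|\Omega_1^{-1}\|^2\le K^2/\delta'$, except with probability $\delta'$. Markov's inequality gives $\|\Omega\|^2\le mK/\delta'$ with the same failure probability. Equation (13) follows for $t=O(\log(m/(\mu\delta')))$.

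We next compare $h(P\widehat XP)$ with $h(\widehat X)$. Put $\Pi^\perp=I-\Pi$ and $W=P\Pi^\perp\widehat X\Pi^\perp P$. Then $P\widehat XP=P\Pi\widehat X\Pi P+W$ and $\|W\|\le1/k$. Equation (13) implies $\|\Pi P\Pi^\perp\|\le\mu$. Since $\|\widehat X\|\le6$, we obtain

$$
\|P\Pi\widehat X\Pi P-\Pi\widehat X\Pi\|\le12\mu,\qquad\|W-\Pi^\perp W\Pi^\perp\|\le12\mu .
$$

So $P\widehat XP$ is within $24\mu$ of the block-diagonal matrix $X'=\Pi\widehat X\Pi+\Pi^\perp W\Pi^\perp$. The function $h$ vanishes on the spectrum of the second block, so $h(X')=h(\widehat X)$. Lemma 4 now gives

$$
\|h(P\widehat XP)-h(\widehat X)\|=O(Jk\mu).
$$

Because $h(0)=0$, we have $h(P\widehat XP)=Vh(V^\dagger\widehat XV)V^\dagger$. Lemma 6 supplies a contraction $H$ within $\mu$ of $h(V^\dagger\widehat XV)$. Choose $\mu$ to be a sufficiently small constant times $\zeta/(\rho kJ^3)$. The implicitly stored matrix $Z=GVHV^\dagger G^\dagger$ then satisfies

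$$
\|Z\|\le1,\qquad\|XZ-u(X)\|\le\frac{\zeta}{2\rho(J+1)^2}. \tag{14}
$$

This step costs $\widetilde O(\mathcal T)$.

*Step 3: factorization of the blocks.* Since $u(X)$ is Hermitian, it suffices to approximate the blocks

$$
(XZ)_{aa'}=\sum_{b\le J-a}X_{ab}Z_{ba'}\qquad(a'\le a).
$$

We write each summand as a product of two explicit matrices, with norms at most $3\cdot2^{-a-b}$ and $1$, and with inner dimension $O(\min\{4^b,k\})$. Let $V_a$ denote the rows of $V$ at level $a$.

If $4^b\ge k$, then $p_{a'}\ge p_a\ge4^b\ge k$, so neither $a$ nor $a'$ is thin. We use

$$
X_{ab}Z_{ba'}=(\widehat X_{ab}V_b)(HV_{a'}^\dagger).
$$

Both factors cost $O(\mathcal T)$ by Eq. (12) with $p=k$.

If $4^b<k$, then $b<J/2$, so $b$ is not thin. We use the factors $X_{ab}$ and

$$
Z_{ba'}=(V_bHV_{a'}^\dagger)\,G_{a'}^\dagger .
$$

The matrix in parentheses costs $O(\mathcal T)$ by Eq. (12) with $p=k$. The multiplication by $G_{a'}^\dagger$ is needed only when $a'$ is thin. Since $4^b\le p_{a'}$, it then costs $O(\mathcal T)$ by Eq. (12) with $p=p_{a'}$.

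*Step 4: sparsification.* Divide the first factor of each product by $3\cdot2^{-a-b}$. Apply Lemma 11 with outer dimension $4^{a+1}$ and accuracy

$$
\xi=\frac{\zeta\,2^{a+b}}{6\rho(J+1)^3}\le1,
$$

and undo the scaling. The number of nonzero entries is $\widetilde O(4^a4^b/\xi^2)=\widetilde O(\rho^2/\zeta^2)$. The time is at most $\widetilde O(k^{\omega-2})$ times this bound. The error in each summand is at most $\zeta/[2\rho(J+1)^3]$.

Summing over $b$ and using Eq. (14), we approximate each block $u(X)_{aa'}$ with $a'\le a$ to within $\zeta/[\rho(J+1)^2]$. We take Hermitian parts of the diagonal blocks and fill in the remaining blocks by adjoints. There are $(J+1)^2$ blocks, so the total error is at most $\zeta/\rho$. ∎

## Appendix D: Proof of Theorem 1

We work in the normalization of Eq. (10), while $\beta$, $\nu$, and $L$ keep their original values. Define

$$
u(x)=\frac{f(\gamma+\beta x)-f(\gamma)-c\beta x}{L\beta}.
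$$

Then $\widetilde M=\gamma I+\beta X$ and

$$
f(\widetilde M)=f(\gamma)I+c\beta X+L\beta\,u(X). \tag{15}
$$

We have $u(0)=0$ and $|u'|\le2$. By Eq. (3), also $|u'(x)|\le2\sqrt{\kappa|x|}$ for almost every $|x|\ge1/r$.

Put $J=\lceil\log_2r\rceil$, $k_*=(\kappa r^2)^{1/3}\le r$, and $j_*=\lfloor\log_2k_*\rfloor$. Write $[x]_t=\max\{-t,\min\{t,x\}\}$, and set

$$
u_0(x)=u(x)-u([x]_1),\qquad u_j(x)=u([x]_{2^{1-j}})-u([x]_{2^{-j}})\quad(1\le j\le j_*).
$$

For $0\le j\le j_*$, define

$$
k_j=2^j,\qquad L_j=3\min\{1,\sqrt{\kappa/k_j}\},\qquad J_j=\min\{J,\lceil\log_2(J^2L_jr)\rceil\}.
$$

**Algorithm 1: Cross truncation and sparse transformation.**

1. Construct $X$ by Lemma 9.
2. For $j=0,\dots,j_*$, apply Lemma 12 to $X^{(J_j)}$ and $u_j/L_j$, with $k=k_j$ and $\zeta=1/J$. Call the result $Y_j$.
3. Return $f(\gamma)$ and the nonzero entries of $N-f(\gamma)I=c\beta X+L\beta\sum_jL_jY_j$.

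*Proof of Theorem 1.* We first check that Lemma 12 applies. The function $u_j$ vanishes on $[-1/k_j,1/k_j]$. For $j\ge1$, its derivative equals $u'$ on $1/k_j<|x|<2/k_j$ and vanishes elsewhere. Since $k_j\le r$, the bounds on $u'$ show that $u_j$ is $L_j$-Lipschitz. The same holds for $j=0$, where $L_0=3$. The inequalities $k_j\le r$ and $k_j^3\le\kappa r^2$ give $L_jr\ge3k_j$. Hence $J_j\ge1$ and $k_j\le2^{J_j}$.

We assign total failure probability $\delta/2$ to the calls in Step 2 of the algorithm. From now on, we assume that these calls and the event of Lemma 9 succeed.

There are three contributions to the error in approximating $u(X)$.

*Omitted scales.* The sum of the $u_j$ telescopes, so $u(x)-\sum_ju_j(x)=u([x]_t)$ with $t=2^{-j_*}<2/k_*$. This function is bounded in modulus by

$$
\frac2r+\int_0^t2\sqrt{\kappa y}\,dy\le\frac2r+\frac43\sqrt\kappa\Big(\frac2{k_*}\Big)^{3/2}\le\frac6r .
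$$

*Coarsening.* If $J_j=J$, then $X^{(J_j)}=X$. Otherwise, $L_j2^{-J_j}\le1/(J^2r)$. Both matrices are supported on fewer than $r^2$ indices, so Lemmas 4 and 10 give

$$
\|u_j(X)-u_j(X^{(J_j)})\|=O(JL_j2^{-J_j})=O\big(1/(Jr)\big).
$$

*Evaluation.* In both cases $L_j2^{-J_j}\le3/r$. Lemma 12 therefore gives $\|L_jY_j-u_j(X^{(J_j)})\|\le3/(Jr)$.

There are at most $J+1$ scales, so $\|u(X)-\sum_jL_jY_j\|=O(1/r)$. By Eq. (15), $\|f(\widetilde M)-N\|\le CL\nu$. Lemma 9 gives $\|M-\widetilde M\|\le4\nu$, which proves Eq. (6). Since $X$ has rank at most $2s_0$, the matrix $\widetilde M$ has at most $2s_0+1$ distinct eigenvalues. Lemma 4 then gives Eq. (7).

Finally, we bound the cost. Only Step 1 uses the oracles, so their counts follow from Lemma 9. At scale $j$, we have $2^{J_j}\le2J^2L_jr$. Hence $Y_j$ has $\widetilde O(r^2)$ nonzero entries, and it is computed in time

$$
\widetilde O\big(r^2\min\{1,\kappa/k_j\}\,k_j^{\omega-2}\big)\le\widetilde O\big(r^2\kappa^{\omega-2}\big).
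$$

The inequality holds because $0\le\omega-2\le1$. Summing over the $O(\log r)$ scales completes the proof. ∎

## Appendix E: Proof of Theorem 2

### 1. The exact query complexity for fixed weights

Lemma 7 achieves error $\alpha\theta$ with $P_\theta$ queries.

For the lower bound, take a pair $i\le j$ with $d_id_j>\theta$. Let $E_{ij}=e_ie_j^\dagger+e_je_i^\dagger$ if $i<j$, and let $E_{ii}=e_ie_i^\dagger$. The inputs $A=\pm\alpha E_{ij}$ have norm $\alpha$. Their matrices $M$ are at distance $2\alpha d_id_j>2\alpha\theta$, so no output is correct for both.

Suppose that a deterministic algorithm makes at most $T$ queries. On the input $A=0$, it leaves at least $P_\theta-T$ of these pairs unread. For each unread pair, it behaves identically on $0$ and on $\pm\alpha E_{ij}$, so it errs for at least one sign. Correctness on all inputs thus requires $T\ge P_\theta$.

On a uniformly random pair and sign, the same argument bounds the success probability by $(1+T/P_\theta)/2$. Averaging over random bits extends this bound to randomized algorithms. Success probability $2/3$ therefore requires $T\ge P_\theta/3$. This proves (a). ∎

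### 2. The quantum lower bound

We construct many inputs whose matrix functions are far apart.

At least half of the matrices $W\in\{\pm1\}^{m\times m}$ satisfy $\|W\|\le8\sqrt m$. Indeed, the real unit sphere has a $1/4$-net of size at most $9^m$, and $\|W\|\le2\max x^\top Wy$ over pairs of net points. By Hoeffding's inequality, each pair has $x^\top Wy>4\sqrt m$ with probability at most $e^{-8m}$. The claim follows from $81^me^{-8m}<1/2$.

A Hamming ball of radius $m^2/4$ contains at most a fraction $e^{-m^2/8}$ of all sign matrices. Greedy selection therefore gives a family $\mathcal W$ of at least $\frac12e^{m^2/8}$ sign matrices of norm at most $8\sqrt m$, any two of which differ in more than $m^2/4$ entries. For $W\in\mathcal W$, define

$$
A_W=\frac\alpha2\left[I+\frac1{8\sqrt m}\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}\right],\qquad M_W=\gamma I+\frac{A_W}{2m}.
$$

Then $0\preceq A_W\preceq\alpha I$, and the spectrum of $M_W$ lies in $[\gamma,\gamma+\alpha/(2m)]$. Distinct members of the family satisfy

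$$
\|M_W-M_{W'}\|_{\rm F}\ge\frac{\alpha\sqrt{2m}}{32m}.
$$

Let $(\lambda_i,v_i)$ and $(\lambda'_j,v'_j)$ be orthonormal eigenpairs of $M_W$ and $M_{W'}$. Then

$$
\|f(M_W)-f(M_{W'})\|_{\rm F}^2=\sum_{i,j}|f(\lambda_i)-f(\lambda'_j)|^2\,|v_i^\dagger v'_j|^2\ge\ell^2\|M_W-M_{W'}\|_{\rm F}^2 .
$$

The dimension is $2m$, so $\|f(M_W)-f(M_{W'})\|\ge\ell\alpha/(32m)$. An output with error at most $\ell\alpha/(65m)$ therefore determines $W$.

A coherent entry query to $A_W$ can be simulated with two queries to the $m^2$ bits of $W$. By Ref. [20], if $T$ quantum bit queries identify every member of $\mathcal W$ with probability at least $2/3$, then

$$
|\mathcal W|\le\frac32\sum_{i=0}^{T}\binom{m^2}{i}.
$$

For $1\le T\le m^2$, the sum is at most $(em^2/T)^T$. Since $|\mathcal W|\ge\frac12e^{m^2/8}$, we conclude that $T=\Omega(m^2)$. This proves (b). ∎

**Remark 13 (Relation to matrix multiplication).** Let $U,V$ be $m\times m$ contractions, and take

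$$
D=\frac{I_{3m}}{\sqrt{3m}},\qquad A=\frac12\begin{pmatrix}0&U&0\\U^\dagger&0&V\\0&V^\dagger&0\end{pmatrix},\qquad f(\gamma+x)=\frac{3m}2x^2\quad\Big(|x|\le\frac1{3m}\Big).
$$

Here $\alpha=\beta=L=1$, and the upper right block of $f(M)$ is $UV/(24m)$. An approximation satisfying Eq. (7) with $r=O(m\log m)$ therefore gives $UV$ to any fixed error in operator norm. Consequently, a runtime $\widetilde O(r^\tau)$ for all Lipschitz functions would approximate such products in time $\widetilde O(m^\tau+m^2)$.

## Appendix F: Proof of Corollary 3

Take $f(x)=1/x$ on $\mathfrak F=[\gamma/2,\infty)$, with $L=4/\gamma^2$ and $c=-1/\gamma^2$. On this interval, $|f''|\le4L/\gamma$ and $|f'-c|\le L$. Hence

$$
|f'(\gamma+x)-c|\le L\min\{1,4|x|/\gamma\}\le2L\sqrt{|x|/\gamma},
$$

which is Eq. (3) with $\kappa=\beta/\gamma$.

Apply Theorem 1 with $\delta=1/6$ and $\nu=c_1\xi\gamma$, where $c_1\le1/8$ is a numerical constant. Then $r=\kappa/(c_1\xi)$. Taking $c_0=c_1^2/6$ ensures that $\epsilon_A\|D\|_{\rm F}^2\le\nu$ and $r^2\delta_A\le1/6$.

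By Eq. (6), $\widetilde M\succeq(\gamma/2)I$, so $f(\widetilde M)=\widetilde M^{-1}$. The resolvent identity gives

$$
\|M^{-1}-N\|\le\|M^{-1}\|\,\|M-\widetilde M\|\,\|\widetilde M^{-1}\|+CL\nu\le\frac{(8+4C)\nu}{\gamma^2}.
$$

This is at most $\xi/\gamma$ when $c_1$ is small enough. The algorithm makes $O(r^2)=O(\kappa^2/\xi^2)$ oracle calls, and Eq. (8) becomes $\widetilde O(\kappa^\omega/\xi^2)$.

For the lower bound, apply Theorem 2(b) with $\alpha=\kappa\gamma$ and $m=\lfloor\kappa/(260\xi)\rfloor$. For sufficiently small $\xi$, the integer $m$ is large enough and $\alpha/(2m)\le\gamma$. We may therefore take $\ell=1/(4\gamma^2)$. Then $\ell\alpha/(65m)\ge\xi/\gamma$, so $\Omega(m^2)=\Omega(\kappa^2/\xi^2)$ entry queries are necessary. ∎
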